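# Gaussian Equivalence for Block-Dependent Inputs by Replacing One Feature at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae and Jeong bounded the distance to Gaussianity of the preactivations in the hidden manifold model when the latent vector consists of independent non-Gaussian blocks. We give a short derivation that quotes no central limit theorem. For the linear preactivations we obtain their theorem under its original hypotheses, with a sharper exponent. For the student preactivations we replace the features one at a time by Gaussian noise. This gives joint Gaussianity and the covariances together, simultaneously for all delocalized weights, for all but an exponentially small fraction of feature matrices. A counterexample shows that some feature matrices must be excluded.

## I. Introduction

Statistical physics describes on-line learning in two-layer networks through a few order parameters [2]. This description rests on the joint Gaussianity of the teacher and student preactivations. Goldt *et al.* [3] argued that Gaussianity survives in the *hidden manifold model*, where the student sees a nonlinear image of a latent vector. This *Gaussian equivalence property* was later proved for Gaussian latent vectors [4–6] and, conditionally on the component, for mixtures with a fixed number of Gaussian components [7].

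Bae and Jeong [1] considered a latent vector in dimension $D$ made of independent blocks of size at most $m$. Their main theorem bounds the distance of the linear preactivations from a Gaussian by a power of $m/D$. They extend it to the student preactivations and their covariances using a multivariate exchangeable-pair theorem, Price's theorem, and further applications of the Berry–Esseen theorem.

These approaches take the randomness from the input. For the student preactivations we take it from the columns of the feature matrix instead. The columns are independent whatever the input law is, so a Taylor expansion handles them one at a time. The resulting error is so concentrated that a union bound covers all weights.

Our results are the following.

- The main theorem of [1] holds with the exponent $3\beta/2-1$ improved to $\beta/2$.
- For the Gaussian feature ensemble of [1], the student preactivations are Gaussian with a better rate than the one stated there, for the whole range $m=o(D)$. The same argument gives their covariances.
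- The last two conclusions are stated in [1] for every admissible feature matrix and with the covariances of white Gaussian input. In that generality they are false.

Several ingredients are borrowed. The proof for linear statistics is the argument of Shao and Zhang [8], specialized to independent sums. The replacement is Lindeberg's [9], with Bolthausen's use of the replaced terms as smoothing [10]. Concentration in a random direction goes back to Sudakov [11], and we use the second-order form of Bobkov, Chistyakov and Götze [12]. Lemma 1 is in the spirit of kernel linearization [13]. Lindeberg's method has been applied over samples in [5] and over the weights of random networks in [14]. We have not seen it combined with a union bound to treat a fixed feature matrix and all weights.

Section II recalls the model and the statements of [1], and Section III fixes the assumptions. Section IV states the results and Section V proves them. Section VI discusses limitations, and Section VII concludes.

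## II. Background

### A. Hidden Manifold Model

Let $x\in\mathbb R^D$ be the standardized latent vector and $F\in\mathbb R^{D\times N}$ the feature matrix. The matrix $A=F/\sqrt D$ has unit columns $a_1,\dots,a_N$. We absorb the usual normalizations into the student weights $w_k=W_k/\sqrt N$ and the teacher weights $\theta_l=\widetilde W_l/\sqrt D$. Then

$$
U_i=\langle a_i,x\rangle,\qquad \nu_l=\langle\theta_l,x\rangle,\qquad \lambda_k=\sum_{i=1}^N w_{k,i}f(U_i).
$$

Every linear combination of the $\lambda_k$ and $\nu_l$ has the form

$$
S=\langle\theta,x\rangle+\sum_{i=1}^N w_i f(\langle a_i,x\rangle). \tag{1}
$$

Throughout, $Z$ is a standard Gaussian independent of $x$ and $F$, $\Phi$ is its distribution function, and $d_{\rm KS}$ is the Kolmogorov distance. We set

$$
b=\mathbb E f'(Z)=\mathbb E Zf(Z),\qquad \tau^2=\mathbb E\,(f(Z)-bZ)^2 .
$$

### B. Gaussian Equivalence under Block Dependence

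For $u\in\mathbb R^D$, let $\delta(u)$ be the largest standard deviation of a block term $\sum_{r\in\mathcal B}u_rx_r$. Theorem V.2 of [1] concerns $u=a_i$ or $u=\theta_l$, with $|u|$ of order one. It assumes that the block terms have bounded kurtosis and that $\delta(u)^2\le C(m/D)^\beta$. Its conclusion is

$$
d_{\rm KS}\Big(\frac{\langle u,x\rangle}{\sqrt{\operatorname{Var}\langle u,x\rangle}},Z\Big)\le C\,(m/D)^{3\beta/2-1}. \tag{2}
$$

Appendix C of [1] states the companion bound

$$
d_{\rm KS}\Big(\frac{\lambda_k}{\sqrt{\operatorname{Var}\lambda_k}},Z\Big)\le C(m/D)^{\beta_L/2}+C(m/D)^{\gamma/3}, \tag{3}
$$

where $\beta_L$ is the block exponent of $Aw_k$ and $\gamma\le1/2$.

The derivation of (3) treats $\sum_iw_i(f(U_i)-bU_i)$ as a vanishing remainder. It does not vanish: for white Gaussian input and orthonormal columns its variance is $\tau^2|w|^2$. We show that it acts as independent Gaussian noise.

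## III. Method

### A. Block-Dependent Setting

**Assumption 1** (as in [1]). The coordinates of $x$ have mean zero and variance one. They form $n\asymp D/m$ independent blocks of size at most $m$. The covariance $\Sigma$ of $x$ satisfies $c_\Sigma I\preceq\Sigma\preceq C_\Sigma I$.

The next assumption is needed only for the student preactivations.

**Assumption 2.** For a constant $B\ge1$:

1. The $a_i$ are independent and uniform on the unit sphere, and $N\le BD$. This is the column-normalized Gaussian ensemble of Appendix D of [1].
2. The function $f$ is odd, nonlinear and $C^3$, with $f',f'',f'''$ bounded. An example is $\tanh$, as used in [1].
3. $\|\langle v,x\rangle\|_6\le B|v|$ for all $v\in\mathbb R^D$.

The third condition is automatic for the block Gaussian mixtures of [1] with mixing weights bounded below. Given the labels, $\langle v,x\rangle$ is Gaussian with variance $O(|v|^2)$. Its conditional mean is a sum of independent centered terms of size $O(|v_{\mathcal B}|)$, so it is sub-Gaussian.

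The symbols $\mathbb E$, $\mathbb P$ and $\|\cdot\|_p$ refer to $x$ and $Z$, with $F$ held fixed. The average over a uniform unit vector $a$ is $\mathbb E_a$. Constants $C,c>0$ depend only on $f$, the constants in the assumptions, and the exponent $\alpha$ below.

### B. Standard Tools

The proofs of the theorems quote three facts.

**(T1)** [15, Lemma 2.3]. The bounded solution $g$ of $g'(v)-vg(v)=\mathbf 1\{v\le y\}-\Phi(y)$ satisfies $|g'|\le1$ and $|vg(v)|\le1$, and $vg(v)$ is increasing.

**(T2)** [12, Corollary 3.2]. Let $h$ be $C^2$ near the unit sphere of $\mathbb R^D$, with $\|\nabla^2h\|_{\rm op}\le1$ on the sphere. Then

$$
\log\mathbb E_a\exp\Big(\frac{D-1}{2}(h-\mathbb E_ah)\Big)\le\frac{D-1}{2}\,\mathbb E_a|\nabla h|^2 .
$$

**(T3)** [16, Theorem 4.6.1]. Under Assumption 2, $\|A\|_{\rm op}\le C$ with probability at least $1-2e^{-D}$.

## IV. Results

**Theorem 1 (Linear statistics).** *Let $T_1,\dots,T_n$ be independent and centered, with $\mathbb ET_j^4\le K_4(\mathbb ET_j^2)^2$. Put $T=\sum_jT_j$, $\sigma=\|T\|_2>0$ and $\delta=\max_j\|T_j\|_2$. Then*

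$$
d_{\rm KS}(T/\sigma,Z)\le 8\sqrt{K_4}\;\delta/\sigma .
$$

Take the $T_j$ to be the block terms of $\langle u,x\rangle$, for any fixed $F$ and $\widetilde W$. Then $\sigma^2\ge c_\Sigma|u|^2$, so the left side of (2) is at most $C(m/D)^{\beta/2}$. Since $\sigma^2\le n\delta^2$, we also have

$$
\delta/\sigma\le n(\delta/\sigma)^3\le C(m/D)^{3\beta/2-1}.
$$

This is (2) at full strength. The new exponent is strictly better when $\beta<1$.

**Theorem 2 (All preactivations).** *Let Assumptions 1 and 2 hold. Fix $0<\alpha\le1/4$ and put*

$$
\varepsilon=(m/D)^\alpha,\qquad \eta=\varepsilon\log(e/\varepsilon).
$$

*With probability at least $1-Ce^{-cD}$ over $F$, the following holds for all $\theta,w$ with $|\theta|,|w|\le B$ and $\|w\|_\infty\le BD^{-2\alpha}$. Set*

$$
u=\theta+bAw,\qquad \sigma^2=\langle u,\Sigma u\rangle+\tau^2|w|^2 .
$$

*Then the statistic (1) satisfies*

$$
d_{\rm KS}(S/\sigma,Z)\le C\,\frac{\delta(u)+\eta}{\sigma}\qquad(\sigma>0), \tag{4}
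$$

$$
|\mathbb ES|+|\mathbb ES^2-\sigma^2|\le C\eta . \tag{5}
$$

For $N\asymp D$, bounded entries $W_{k,i}$ allow $\alpha=1/4$, and Gaussian entries allow $\alpha=1/5$. In both cases $\eta\le C(m/D)^{1/6}$. Taking $\theta=0$ and $|w|\ge c$ therefore gives (3) with a smaller second term. By (5), normalizing by the true standard deviation costs only $O(\eta)$.

Polarizing (5) gives the order parameters:

$$
\begin{aligned}
\mathbb E\lambda_k\lambda_l&=\tau^2\langle w_k,w_l\rangle+b^2\langle Aw_k,\Sigma Aw_l\rangle+O(\eta),\\
\mathbb E\lambda_k\nu_l&=b\langle Aw_k,\Sigma\theta_l\rangle+O(\eta),\\
\mathbb E\nu_k\nu_l&=\langle\theta_k,\Sigma\theta_l\rangle .
\end{aligned} \tag{6}
$$

The leading terms depend on the input only through $\Sigma$. For $\Sigma=I$, which includes the dimension-wise mixtures of [1], they are the formulas of [3].

## V. Derivation

### A. Asymptotic Gaussianity of Linear Statistics

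*Proof of Theorem 1.* Scale so that $\sigma=1$. Let $\Delta_j=T_j-T_j'$, where $T_j'$ is an independent copy of $T_j$. Exchanging $T_j$ and $T_j'$ sends $(T,\Delta_j)$ to $(T-\Delta_j,-\Delta_j)$. With $g$ from (T1), this gives

$$
\mathbb E\,Tg(T)=\sum_j\mathbb E\,\Delta_jg(T)=\frac12\sum_j\mathbb E\,\Delta_j\big(g(T)-g(T-\Delta_j)\big).
$$

The function $k(v)=vg(v)-\mathbf 1\{v\le y\}$ is increasing, $|k|\le2$, and $|g'(v)-g'(v')|\le|k(v)-k(v')|$. Hence

$$
|g(T)-g(T-\Delta_j)-\Delta_jg'(T)|\le\Delta_j\big(k(T)-k(T-\Delta_j)\big).
$$

Multiply by $|\Delta_j|/2$ and take expectations. By the same exchange, the right side becomes $\mathbb E\,k(T)\Delta_j|\Delta_j|$. Therefore

$$
|\mathbb P(T\le y)-\Phi(y)|=|\mathbb E[g'(T)-Tg(T)]|\le\mathbb E\Big|1-\frac12\sum_j\Delta_j^2\Big|+2\,\mathbb E\Big|\sum_j\Delta_j|\Delta_j|\Big| .
$$

Both terms involve centered sums of independent variables, so the right side is at most $\frac52(\sum_j\mathbb E\Delta_j^4)^{1/2}$. Finally, $\sum_j\mathbb E\Delta_j^4\le8\sum_j\mathbb ET_j^4\le8K_4\delta^2$. ∎

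### B. Contribution of a Single Feature

We now work under the hypotheses of Theorem 2, and we may assume that $D$ is large. For any $Y=Y(x)$, the Cauchy–Schwarz inequality gives

$$
|\mathbb E[Yx]|+\|\mathbb E[Yxx^\top]\|_{\rm op}\le C\|Y\|_2 . \tag{7}
$$

We remove from each feature its linear part at the given input. Define

$$
b(x)=\mathbb E_af'(\langle a,x\rangle),\qquad r(a,x)=f(\langle a,x\rangle)-b(x)\langle a,x\rangle,\qquad \tau(x)^2=\mathbb E_ar(a,x)^2 .
$$

Then $|r|\le C|\langle a,x\rangle|$, and $\mathbb E_ar=0$ because $f$ is odd. Moreover $\nabla_ar=\rho\,x$, where $\rho(a,x)=f'(\langle a,x\rangle)-b(x)$ is bounded and $\mathbb E_a\rho=0$.

The ratio $m/D$ enters through the length $s=|x|/\sqrt D$. Standardization and independence of the blocks give

$$
\mathbb E(s-1)^2\le\mathbb E(s^2-1)^2=D^{-2}\sum_{\mathcal B}\operatorname{Var}|x_{\mathcal B}|^2\le Cm/D\le C\varepsilon^4 .
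$$

Write a standard Gaussian vector as its length times the independent direction $a$. For fixed $x$, this couples $\langle a,x\rangle$ to a standard Gaussian within $C(|s-1|+D^{-1/2})$ in $L^2$. Since $f$ and $f'$ are Lipschitz, $|b(x)-b|$ and $|\tau(x)-\tau|$ obey the same bound. Thus

$$
\|b(x)-b\|_2+\mathbb E|\tau(x)^2-\tau^2|\le C\varepsilon^2 . \tag{8}
$$

The first lemma says that $\nabla_ar$ is almost uncorrelated with any fixed function of the input.

**Lemma 1.** *For every $Y=Y(x)$,*

$$
\mathbb E_a\big|\mathbb E[Y\rho(a,x)\,x]\big|^2\le CD^{-1/2}\|Y\|_2^2 .
$$

*Proof.* Let $x'$ be an independent copy of $x$, and put $\kappa=\mathbb E_a[\rho(a,x)\rho(a,x')]$. The left side equals $\mathbb E[Y(x)Y(x')\langle x,x'\rangle\kappa]$, which is at most $\|Y\|_2^2\,\|\langle x,x'\rangle\kappa\|_2$.

To bound $\kappa$, fix $x,x'$. Write $x=|x|e$ with $|e|=1$, and set $t=\langle a,e\rangle$ and $p=\langle x',e\rangle$. Then

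$$
\langle a,x'\rangle=pt+\sqrt{1-t^2}\,\xi,
$$

where $\xi$ is symmetric, independent of $t$, and has variance at most $|x'|^2/(D-1)$. Let $\psi(t)$ be the average of $f'(pt+\sqrt{1-t^2}\,\xi)$ over $\xi$. Then $\kappa=\operatorname{Cov}(f'(|x|t),\psi(t))$.

Since $f''$ is odd and Lipschitz, $|f'(z)-f'(z')|\le C|z^2-z'^2|$. Also, when $\psi(t)$ is expanded in $pt$, the linear term averages to zero over $\xi$. These two facts give

$$
|f'(|x|t)-f'(0)|\le C|x|^2t^2,\qquad |\psi(t)-\psi(0)|\le C\big(p^2+|x'|^2/D\big)t^2 .
$$

As $\mathbb E_at^4\le3/D^2$, we obtain

$$
|\kappa|\le C\big(D^{-2}\langle x,x'\rangle^2+D^{-3}|x|^2|x'|^2\big).
$$

By Assumption 2, the $L^6$ norms of $|x|$ and $\langle x,x'\rangle$ are at most $C\sqrt D$. Hölder's inequality now yields $\|\langle x,x'\rangle\kappa\|_2\le CD^{-1/2}$. ∎

A small gradient gives concentration beyond the usual scale $e^{-cD}$.

**Lemma 2.** *Let $h_i(a)=\mathbb E\,\phi_i\big(V_{i-1}+z_i\,r(a,x)\big)$ for $i\le N$, where $\phi_i\in C^2(\mathbb R)$. The number $z_i$ and the function $V_{i-1}\in L^2$ of $x$ may depend on $a_1,\dots,a_{i-1}$. Suppose that deterministic numbers $L_i$ satisfy*

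$$
|z_i|\,\|\phi_i'(V_{i-1})\|_2\le L_i,\qquad z_i^2\|\phi_i''\|_\infty\le L_i^2,\qquad L_i\le CD^{-\alpha},\qquad\sum_iL_i^2\le C\log D .
$$

*Then for each fixed $H$, outside an event of probability $2D^{-HD}$,*

$$
\Big|\sum_i\big(h_i(a_i)-\mathbb E_ah_i\big)\Big|\le C_HD^{-\alpha}\log D .
$$

*Proof.* Condition on $a_1,\dots,a_{i-1}$ and drop the indices. We have

$$
\begin{aligned}
\nabla h&=\mathbb E\big[z\phi'(V+zr)\,\rho\,x\big],\\
\nabla^2h&=\mathbb E\big[\big(z\phi'(V+zr)f''(\langle a,x\rangle)+z^2\phi''(V+zr)\rho^2\big)xx^\top\big].
\end{aligned}
$$

On the sphere, $z\phi'(V+zr)$ differs from $z\phi'(V)$ by at most $L^2\|r\|_2\le CL^2$ in mean-square norm. So (7) and Lemma 1 give

$$
\|\nabla^2h\|_{\rm op}\le C_1D^{-\alpha},\qquad \mathbb E_a|\nabla h|^2\le C\big(L^2D^{-1/2}+L^4\big)\le CL^2D^{-2\alpha}.
$$

Apply (T2) to $\pm D^\alpha h/C_1$. With $\Lambda=(D-1)D^\alpha/(2C_1)$, it gives

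$$
\mathbb E_a\,e^{\pm\Lambda(h-\mathbb E_ah)}\le e^{CDL^2}.
$$

Integrating over $a_N,\dots,a_1$ in turn bounds the corresponding exponential moments of the sum by $e^{CD\log D}$. Markov's inequality completes the proof. ∎

Note that $D^{-\alpha}\log D\le C\eta$, because $\varepsilon\ge D^{-\alpha}$ and $\varepsilon\log(e/\varepsilon)$ is increasing on $(0,1]$.

### C. Asymptotic Gaussianity of Nonlinear Statistics

*Proof of (4).* **Step 1: replacement.** For now, let $u$ be any deterministic vector with $|u|\le C$. Fix also an admissible $w$ and a threshold $y$. Define

$$
V_i=\langle u,x\rangle+\sum_{j\le i}w_jr(a_j,x),\qquad \sigma_i^2=\varepsilon^2+\tau^2\sum_{j>i}w_j^2,\qquad \phi_i(v)=\Phi\Big(\frac{y-v}{\sigma_i}\Big).
$$

Then $|\phi_i^{(k)}|\le C\sigma_i^{-k}$ for $k\le3$, and $\phi_{i-1}(v)=\mathbb E\,\phi_i(v+\tau w_iZ)$.

The ratios $\ell_i=|w_i|/\sigma_i$ satisfy $\ell_i\le BD^{-\alpha}\le B\varepsilon$. Since $f$ is nonlinear, $\tau>0$, and therefore

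$$
\sum_i\ell_i^2\le C\sum_i\log(1+\tau^2\ell_i^2)=C\log\frac{\sigma_0^2}{\varepsilon^2}\le C\log\frac e\varepsilon .
$$

Take $h_i$ as in Lemma 2 with $z_i=w_i$, so that $h_i(a_i)=\mathbb E\phi_i(V_i)$. Telescoping gives

$$
\mathbb E\phi_N(V_N)-\mathbb E\phi_0(V_0)=\sum_i\big(h_i(a_i)-\mathbb E_ah_i\big)+\sum_i\big(\mathbb E_ah_i-\mathbb E\phi_{i-1}(V_{i-1})\big).
$$

Lemma 2 with $L_i=C\ell_i$ bounds the first sum by $C_H\eta$.

The $i$th term of the second sum compares the increments $w_ir(a,x)$ and $\tau w_iZ$. Given $x$, both have mean zero, and their variances are $w_i^2\tau(x)^2$ and $w_i^2\tau^2$. By Taylor's formula and (8), this term is at most $C(\varepsilon^2\ell_i^2+\ell_i^3)\le C\varepsilon\ell_i^2$ in absolute value. So the second sum is $O(\eta)$.

Outside an event of probability $2D^{-HD}$, we have therefore shown

$$
\big|\mathbb P(V_N+\varepsilon Z\le y)-\mathbb P(\langle u,x\rangle+\sigma_0Z\le y)\big|\le C_H\eta . \tag{9}
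$$

**Step 2: all weights.** The triples $(u,w,y)$ with $|y|\le D$ have a $D^{-2}$-net with at most $D^{CD}$ points. For every $A$, both probabilities in (9) are Lipschitz in $(u,w,y)$, with constant $C\sqrt N/\varepsilon\le CD$.

Choose $H$ large. Then, with probability at least $1-e^{-D}$, the bound (9) holds for all these triples, with a larger constant. It extends to $|y|>D$ by monotonicity and by Chebyshev's inequality for $\langle u,x\rangle+\sigma_0Z$.

**Step 3: conclusion.** By Step 2 and (T3), we may now choose $u=\theta+bAw$. Then $S-V_N=(b(x)-b)\langle Aw,x\rangle$. Since $b(x)$ is bounded, (8) also gives $\|b(x)-b\|_4\le C\varepsilon$. Hence

$$
\mathbb E|S-V_N|\le C\varepsilon^2,\qquad\|S-V_N\|_2\le C\varepsilon . \tag{10}
$$

The function $\phi_N$ is $C/\varepsilon$-Lipschitz, so (9) holds with $S$ in place of $V_N$.

Apply Theorem 1 to $\langle u,x\rangle+\sigma_0Z$, cutting $\sigma_0Z$ into many small independent Gaussians. The block terms have bounded kurtosis by Assumptions 1 and 2, and the total variance is $\sigma^2+\varepsilon^2$. With $Z'$ another independent standard Gaussian, we get

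$$
d_{\rm KS}(S+\varepsilon Z,\ \sigma Z'+\varepsilon Z)\le C\eta+C\delta(u)/\sigma .
$$

Now $\mathbb P(|\varepsilon Z|>\eta)\le C\varepsilon$, and $\sigma Z'$ has density at most $1/\sigma$. So deleting $\varepsilon Z$ from both sides costs at most $C\varepsilon+2\eta/\sigma$. Since $\sigma\le C$, this proves (4). ∎

### D. Covariance Consistency

*Proof of (5).* Repeat the argument with $\phi_i(v)=v^2$, after adding a constant $u_0\in\{0,1\}$ to every $V_i$. Since $\mathbb E_ar=0$, the replacement step is now an identity:

$$
\mathbb EV_i^2=u_0^2+\langle u,\Sigma u\rangle+\mathbb E\tau(x)^2\sum_{j\le i}w_j^2+M_i,\qquad M_i=\sum_{j\le i}\big(h_j(a_j)-\mathbb E_ah_j\big).
$$

As long as $|M_{i-1}|\le1$, we have $\|V_{i-1}\|_2\le C$, and the hypotheses of Lemma 2 hold with $L_i=C|w_i|$. Apply the lemma with $z_i=w_i$ until $|M_i|$ first exceeds $1$, and with $z_i=0$ afterwards. Outside the exceptional event, the stopped sum is at most $C_HD^{-\alpha}\log D<1$ in absolute value. So no stopping occurs, and (8) gives

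$$
\big|\mathbb EV_N^2-u_0^2-\langle u,\Sigma u\rangle-\tau^2|w|^2\big|\le C_H\eta .
$$

The left side is $CD$-Lipschitz in $(u,w)$ for every $A$, so the net of Step 2 makes this bound uniform. The case $u_0=0$ gives the second moment of $V_N$, and subtracting the two cases gives its mean. By (10), both estimates pass to $S$. ∎

### E. Summary of the Derivation

Suppose that $m/D$, $\delta(Aw_k)$ and $\delta(\theta_l)$ tend to zero, and that the right sides of (6) converge. For feature matrices as in Theorem 2, every linear combination of the preactivations then converges to the corresponding Gaussian. We use (4) when its limiting variance is positive and (5) when it is zero. By the Cramér–Wold theorem, $(\lambda,\nu)$ is asymptotically jointly Gaussian, with mean zero and covariance (6).

## VI. Discussion

### A. Two Necessary Corrections

Theorem 2 departs from the wording of [1] in two ways.

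First, it excludes a small set of feature matrices. The Appendix gives a deterministic matrix that satisfies the conditions of [1], together with an odd $f$ and a block Gaussian mixture, for which (3) fails.

Second, (6) contains $\Sigma$ rather than $I$. For blocks of size two with correlation $\varrho$ and $\theta=D^{-1/2}(1,\dots,1)$, we have $\mathbb E\nu^2=1+\varrho$, whereas white input gives $1$. The two sets of formulas do agree asymptotically at an isotropic random initialization, because $\operatorname{tr}\Sigma=D$.

### B. Limitations and Extensions

We have not treated non-odd or nonsmooth $f$, and we do not claim that $\eta$ is the optimal rate. For Gaussian input, faster rates are known in smooth metrics [4].

The weights in Theorem 2 may depend on $F$ and on earlier training samples. However, we do not prove that SGD keeps $\|w\|_\infty$ and $\delta(u)$ small, nor that its trajectories converge.

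Independence of the blocks was used only to control $|x|$ and to apply Theorem 1. The comparison (9) therefore holds for any centered input with sixth moments as in Assumption 2 and with $\mathbb E(s-1)^2\le C\varepsilon^4$.

## VII. Conclusion

Gaussian equivalence under block dependence has two separate sources. The linear part of a preactivation is Gaussian because the blocks of the input are independent. The nonlinear part is independent Gaussian noise because the columns of the feature matrix are independent. Treating each part with its own source of independence gives the distribution and the covariances without any comparison between pairs of features.

## Appendix: A Feature Matrix for Which Gaussianity Fails

The example uses a common direction shared by all columns, as in Example 2 of [4].

Let $p$ be a large prime, $\chi$ the Legendre symbol, and $P_{r,i}=\chi(r+i)$ for $r,i\in\mathbb F_p$. With $J$ the all-ones matrix, $P^\top P=pI-J$ and $PJ=0$. Put $D=3p$, $N=2p$, $\zeta=p^{-1/4}$ and $q^2=(1-\zeta^2)/(p-1)$. Take $f=\sin$ and

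$$
A=\begin{pmatrix}qP&0\\0&qP\\ \zeta J/\sqrt p&\zeta J/\sqrt p\end{pmatrix},\qquad W=(\underbrace{1+\zeta,\dots,1+\zeta}_{p},\underbrace{-1,\dots,-1}_{p}).
$$

Cut each third of the coordinates into blocks of size $m=\lfloor p^{3/4}\rfloor$, with one smaller block if necessary. The last third is standard Gaussian. Every other block is independently $\mathcal N(0,\frac12I)$ or $\mathcal N(0,\frac32I)$ with equal probability. Then $\Sigma=I$ and $m/D\to0$.

**The hypotheses of [1] hold.** The columns are unit vectors with overlaps $O(D^{-1/2})$. The entries of $A$ and $Aw$ are $O(D^{-1/2})$, and $|Aw|^2=1/2$, so all block exponents equal $1$. The kurtosis of the block terms is bounded.

It remains to check the balance condition $N^{-1/2}\sum_iW_iF_{r_1,i}\cdots F_{r_j,i}=O(1)$ for each fixed number of distinct rows. If all the rows lie in the last third, the sum is $O(\sqrt p\,\zeta^{j+1})=O(1)$. Otherwise it follows from Weil's bound [17, Theorem 5.41], which states that $|\sum_i\chi((i+r_1)\cdots(i+r_j))|\le(j-1)\sqrt p$ for distinct $r_1,\dots,r_j\in\mathbb F_p$.

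**The preactivation is not Gaussian.** Let $Y\sim\mathcal N(0,1)$ be the normalized sum of the last third of $x$. Given the mixture labels, let $v_1$ and $v_2$ be the average coordinate variances in the first and second thirds.

Condition on $Y$ and the labels. Then $\lambda$ is an $O(1)$-Lipschitz function of a standard Gaussian vector, so its conditional variance is $O(1)$ by the Gaussian Poincaré inequality. Since $\mathbb E\sin(\mu+\sqrt vZ)=e^{-v/2}\sin\mu$, its conditional mean is

$$
\sqrt{p/2}\,\sin(\zeta Y)\big(e^{-v_1/2}-e^{-v_2/2}+O(\zeta)\big).
$$

Both $v_1$ and $v_2$ tend to $1$, and $p^{1/8}(v_1-v_2)$ converges to a nondegenerate centered Gaussian independent of $Y$. Hence $p^{-1/8}\lambda$ converges in law to a nonzero multiple of the product of two independent standard Gaussians. By the convergence-of-types theorem, no affine normalization of $\lambda$ is asymptotically standard Gaussian.
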